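# Rounding the Critic: Regularized Distributional Optimization under Unknown, Unbiased, Coordinatewise Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized distributional optimization minimizes a discrepancy from the data plus the expectation of a convex regularizer. It has been proposed as a way to learn a clean distribution from noisy samples without a noise model. We prove recovery guarantees for this approach after one change: the discrepancy is measured after random one-bit rounding.

The signals lie in $[-1,1]^d$. Given the signal, the noise is unbiased and has independent coordinates. Subject to a moment condition, it may be unknown, signal-dependent and arbitrarily strong. Let $D$ bound the Gaussian squared distance of compressed sensing on the clean signals. For every convex regularizer, as its weight tends to zero, the population solutions come within $2$-Wasserstein distance $16\sqrt D$ of the clean distribution. This bound does not depend on the noise, and in general no method can improve its order.

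Our main theorem gives $1$-Wasserstein error $O(\sqrt D)$ from $(Nde^D)^{\mathrm{poly}(L)}$ samples, where $N$ is a covering number of the clean signals and $L$ is the range of the data. It rests on a reverse data-processing inequality that tolerates outliers. With a strongly convex regularizer, distributions with sufficiently separated atoms are recovered exactly. The results concern minimizers, and no running-time bound is claimed.

**Keywords:** distributional optimization · blind denoising · Moreau-Yosida envelopes · mixtures of product distributions

## 1 Introduction

Generative models are often fitted by minimizing a functional over probability distributions. Nguyen and Sakurai [1] study the composite problem

$$\min_{q\in\mathcal P(\mathcal X)}\ \big\{F(q)+\alpha\,\mathbb E_q g\big\}.\tag{1}$$

Here $F$ is a discrepancy from the data distribution $\pi$, and $g$ is a convex regularizer, such as the $l_1$-norm or the total variation $\mathrm{TV}(x)=\sum_i|x_{i+1}-x_i|$. The discrepancy has a variational representation

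$$F(q)=\sup_{h\in\mathcal H}\{\mathbb E_qh-F^*(h)\}.\tag{2}$$

Their method, MYVT, extends variational transport [2] by smoothing $g$ and training a generator against the critic $h$. Their analysis is about solving (1). Their experiments suggest something more: trained on noisy images, with no description of the noise, the generator produces clean ones. This raises the question we study. *When is the solution of (1) close to the clean distribution $\nu$?*

For an $f$-divergence such as KL or JS, it can be very far. Mass that is singular to $\pi$ costs the same wherever it is placed, so a minimizer puts all such mass on $\arg\min g$. Take $g=\mathrm{TV}$, let $\nu$ be the point mass at the balanced step $(1,\dots,1,-1,\dots,-1)$, and add independent $\pm1$ noise. Every noisy signal and every constant signal is at distance at least $\sqrt d$ from the step. So for every $\alpha>0$, any minimizer over distributions on $\mathbb R^d$ has Wasserstein error at least $\sqrt d$.

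**Contributions.** We show that (1) does denoise if real and generated samples are both randomly rounded before the critic sees them. Throughout, signals lie in $[-1,1]^d$, and the noise is unbiased and conditionally independent across coordinates, with the moment condition of Definition 2. Rounding erases all such noise, and the regularizer then selects among the distributions that rounding cannot tell apart.

1. For every convex $g$, the population error as $\alpha\to0$ is at most $16\sqrt D$, where $D$ is the complexity parameter of compressed sensing (Theorem 1). In the example above this is $O(\sqrt{\log d})$, at any noise level.
2. The same order is attained in $\mathcal W_1$ from $(Nde^D)^{\mathrm{poly}(L)}$ samples, with no restriction on $q$ (Theorem 3). For data of fixed range $L$ and the standard signal classes of Section 5, this is $d^{O(k)}$, where $k$ counts degrees of freedom. Even clean data can require $d^{\Omega(k)}$ samples.
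3. Suppose $g$ is $1$-strongly convex and $\kappa$-Lipschitz on the cube. Then $K$ atoms separated by $C\sqrt{\log(Kd\kappa)}$ are recovered exactly from the population, at any noise level (Theorem 4).

## 2 Related Works

Guarantees for generative learning from corrupted data usually assume a known corruption process [3, 4, 5] or an audited subsample [6]. Gassiat, Le Corff and Lehéricy [7] identify the signal distribution under unknown noise and obtain logarithmic rates, but their noise is additive and independent of the signal. Our noise model is that of Noise2Self [8], which denoises individual samples. In this model the signal distribution is not identifiable in general.

The parameter $D$ governs convex recovery of a single signal [9, 10]. Proximal denoising under Gaussian noise of level $\sigma$ has error at most $\sigma\sqrt D$, which is sharp for small $\sigma$ [11]. We show that at the level of distributions, $\sigma$ can be replaced by an absolute constant.

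After rounding, the data form a mixture of product distributions, and the use of multi-affine moments for such mixtures is classical [12]. Under coordinatewise separation, identification takes a number of samples exponential in $K$ in the worst case [13]. Spherical Gaussian mixtures need only polynomially many samples at separation $C\sigma\sqrt{\log K}$ [14]. The closest finite-sample results are in noisy population recovery, where $K$ binary strings are observed through bit flips. Building on Lovett and Zhang [15], De, Saks and Tang [16] solve that problem in polynomial time for every fixed known flip rate below $1/2$; unknown flip rates are treated in [17]. Our Theorem 2 is an analogue of the reverse Bonami–Beckner inequalities of [15, 16]. It covers continuous distributions of real vectors and allows outliers.

We borrow localization by a coarse decoder from [15, 16], and complex-analytic extrapolation from [18, 19]. Lemma 3 is a form of data fission [20]. Restricting the critic in order to generalize follows [21]. Theorem 1(b) is a nonlinear relative of minimum trace factor analysis [22], and the certificate in Theorem 4 is built by interpolation, as in super-resolution [23].

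## 3 Preliminaries

Let $\mathcal X=[-1,1]^d$ with $d\ge2$, let $\nu\in\mathcal P(\mathcal X)$, and let $g:\mathbb R^d\to\mathbb R$ be convex. We write $|\cdot|$ for the Euclidean norm, $\mathcal W_p$ for the associated Wasserstein distances, and $\|\cdot\|_1$ for the total mass of a signed measure. The letters $c,C$ denote positive absolute constants.

### 3.1 Complexity of a regularizer

**Definition 1** (Complexity). The pair $(g,\nu)$ has complexity $(\lambda,D)$, where $\lambda>0$ and $D\ge1$, if

$$\mathbb E\,\mathrm{dist}\big(\gamma,\lambda\,\partial g(x)\big)^2\le D\qquad\text{for all }x\in\operatorname{supp}\nu,$$

with $\gamma\sim\mathcal N(0,I_d)$.

This is the usual upper bound on the statistical dimension of the descent cone [9, 10].

### 3.2 Noise and rounding

**Definition 2** (Admissible noise). Let $X\sim\nu$, and let $Y\sim\pi$ be its noisy observation. The noise is admissible if the coordinates of $Y$ are independent given $X$, $\mathbb E[Y|X]=X$, and $\mathbb E\prod_i(1+Y_i^2)<\infty$. A *range* is a power of two $L\ge8$ with $\mathbb E\prod_i\max(1,Y_i^2/L^2)\le2$.

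A range exists by dominated convergence. For bounded data it suffices that $L\ge\max_i|Y_i|$. For conditionally $\sigma$-sub-Gaussian noise one can take $L=O(1+\sigma\sqrt{\log d})$.

**Definition 3** (Rounding). For a level $\ell\ge1$, $x\in\mathbb R^d$ and $y\in\{\pm\ell\}^d$, put

$$R_\ell(x,y)=\prod_{i=1}^d\frac{1+x_iy_i/\ell^2}{2},\qquad R_\ell q=\int R_\ell(x,\cdot)\,dq(x).$$

For $\varphi:\{\pm\ell\}^d\to\mathbb R$, put $h_\varphi(x)=\sum_y\varphi(y)R_\ell(x,y)$.

When $x\in[-\ell,\ell]^d$, $R_\ell(x,\cdot)$ is the product distribution on $\{\pm\ell\}^d$ with mean $x$. The function $h_\varphi$ is the unique multi-affine extension of $\varphi$. Admissible noise, and in particular rounding, preserves the mean of every multi-affine function. Hence

$$\mathbb E_\pi h_\varphi=\mathbb E_\nu h_\varphi,\qquad R_\ell\pi=R_\ell\nu.\tag{3}$$

### 3.3 Threshold networks and Moreau-Yosida envelopes

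Let $\mathcal T_s$ be the class of $\pm1$-valued functions of $d$ signs computed by feedforward networks with at most $s$ linear threshold units and arbitrary real weights. It acts on $\{\pm\ell\}^d$ at every level. There are at most $2^{m^2+1}$ threshold functions of $m$ bits, so $\log|\mathcal T_s|\le C(s+d)^3$.

We need one further critic, a rescaled Moreau-Yosida envelope of $g$ on $\mathcal X$:

$$e(y)=\min_{u\in\mathcal X}\Big\{\tfrac12|y-u|^2+3L\lambda\, g(u)\Big\},\qquad \varphi_g=\frac{e-\min e}{2Ld}\quad\text{on }\{\pm L\}^d.\tag{4}$$

Since $|y|$ is constant on $\{\pm L\}^d$, the oscillation of $e$ there is at most $2Ld$. Thus $0\le\varphi_g\le1$.

## 4 Regularized Optimization with a Rounded Critic

### 4.1 The population problem

Call $F$ a *rounded discrepancy* if it is nonnegative, lower semicontinuous, and zero exactly when $R_Lq=R_L\pi$. An example is $\mathrm{JS}(R_Lq,R_L\pi)$, which has the form (2) with critics $h_\varphi$.

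**Theorem 1.** *Let the noise be admissible, let $F$ be a rounded discrepancy, and let $q_\alpha$ solve (1).*

*(a) If $(g,\nu)$ has complexity $(\lambda,D)$, then*
$$\limsup_{\alpha\to0}\mathcal W_2(q_\alpha,\nu)\le16\sqrt D.$$

*(b) If $g(x)=|x|^2$, then for every $\nu\in\mathcal P(\mathcal X)$ and every nonempty finite $Z\subset\mathbb R^d$,*
$$\limsup_{\alpha\to0}\mathcal W_2^2(q_\alpha,\nu)\le 8\,\mathbb E_\nu\mathrm{dist}(x,Z)^2+32\log|Z|.$$

The proof is in Appendix A.1. Part (b) needs no knowledge of the structure of the signals.

### 4.2 A reverse data-processing inequality

Data of range $L$ give direct access to rounding at level $L$, whereas an error independent of $L$ requires a constant level. Closeness at level $8$ implies closeness at level $L$ by data processing. The converse can lose a factor exponential in $d$. The next theorem replaces $d$ in that exponent by a metric entropy.

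**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $Z\subset\mathcal X$ have at most $N$ points, let $r\ge1$ and $0<\eta<1/2$, and let $L\ge8$ be a power of two. Put*
$$U=\{x\in\mathcal X:\mathrm{dist}(x,Z)\le r\},\qquad M=r^2+\log(Nd),\qquad B_0=(e^M/\eta)^{L^{C_0}}.$$
*Suppose $q,\nu\in\mathcal P(\mathcal X)$ satisfy $\nu(U)=1$, $q(U)\ge1-\delta$, and*
$$|\mathbb E_qh_\varphi-\mathbb E_\nu h_\varphi|\le1/B_0\qquad\text{for all }\varphi\in\mathcal T_{B_0}\text{ at level }L.$$
*Then $\|R_8q-R_8\nu\|_1\le5\sqrt\delta+11\eta$.*

The proof is in Appendix A.2. The outlier mass $\delta$ is not multiplied by $B_0$. This matters because (1) controls $g$ only on average, so its solutions need not lie near the clean signals with overwhelming probability.

### 4.3 Finitely many samples

Given independent samples $Y^1,\dots,Y^n\sim\pi$ and a finite family $\Phi$ of functions $\{\pm L\}^d\to[-1,1]$, define

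$$F_n(q)=\max_{\varphi\in\Phi}\Big|\mathbb E_qh_\varphi-\frac1n\sum_{j=1}^nh_\varphi(Y^j)\Big|.\tag{5}$$

This functional has the form (2). The only information about the noise that it uses is $L$.

**Theorem 3** (Main theorem). *There is an absolute constant $C$ with the following property. Let the noise be admissible with range $L$, and let $(g,\nu)$ have complexity $(\lambda,D)$. Suppose $\operatorname{supp}\nu$ is covered by $N$ balls of radius $\sqrt D$ centered in it. Let $0<\beta<1$, and choose*
$$B\ge(Nde^D)^{L^C},\qquad\Phi\supset\mathcal T_B\cup\{\varphi_g\},\qquad\alpha=\lambda/B,\qquad n\ge16\beta^{-2}B^2\log(2|\Phi|).$$
*Then, with probability at least $1-\beta$, every $q\in\mathcal P(\mathcal X)$ that minimizes $F_n(q)+\alpha\mathbb E_qg$ to within $1/B$ satisfies*
$$\mathcal W_1(q,\nu)\le320\sqrt D.$$

The proof is in Appendix A.3. For the smallest allowed $\Phi$, $n=O(B^5/\beta^2)$ samples suffice. The noise affects the sample size but not the error bound.

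The theorem also covers the smoothing used in MYVT. If $g$ is $\kappa$-Lipschitz, its Moreau-Yosida envelope $g^\mu$ satisfies $0\le g-g^\mu\le\mu\kappa^2/2$. So for $\mu\le2/(\lambda\kappa^2)$, every solution of the smoothed problem minimizes the original one to within $1/B$.

### 4.4 Exact recovery

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $g$ be $1$-strongly convex, with subgradients of norm at most $\kappa$ on $\mathcal X$, where $\kappa\ge1$. Let $\nu$ consist of $K$ atoms with arbitrary weights and pairwise distances at least $C\sqrt{\log(Kd\kappa)}$. Let the noise be admissible with range $L$.*

*(a) For $F(q)=\|R_8q-R_8\pi\|_1$ and $0<\alpha\le1/(140\kappa d^3)$, the unique solution of (1) is $\nu$.*

*(b) Let $N\ge K$ and $0<\eta<1$. Take $B\ge(Nd\kappa/\eta)^{L^C}$, $\Phi=\mathcal T_B$, $\alpha=B^{-1/2}$, and $n$ as in Theorem 3. With probability at least $1-\beta$, every $q$ that minimizes $F_n(q)+\alpha\mathbb E_qg$ to within $1/B$ among distributions with at most $N$ atoms satisfies $\mathcal W_2^2(q,\nu)\le\eta$.*

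The proof is in Appendix A.4. The regularizer may be nonsmooth, for example $\mathrm{TV}(x)+|x|^2/2$.

## 5 Case Studies

### 5.1 Three regularizers

**Proposition 1.** *For any $\nu$ supported on one of the following subsets of $\mathcal X$, the pair $(g,\nu)$ has the stated complexity, and $\log N\le Ck\log d$.*

| Signals | $g$ | $\lambda$ | $D$ |
|---|---|---|---|
| constant pieces of length at least $d/k\ge2$ | $\mathrm{TV}$ | $C\sqrt{(d/k)\log d}$ | $Ck\log d$ |
| $k$-sparse in an orthonormal basis | $l_1$-norm in that basis | $\sqrt{2\log d}$ | $k(1+2\log d)+2$ |
| $m\times m$ matrices of rank at most $r$, with $k=rm$ | nuclear norm | $2\sqrt m$ | $8k$ |

In each case Theorem 3 needs $d^{\,k\,\mathrm{poly}(L)}$ samples. This is $d^{O(k)}$ for data of fixed range, and $d^{\,k\,\mathrm{polylog}\,d}$ for Gaussian noise of fixed variance.

### 5.2 Lower bounds

Let $\mathcal X_k\subset\mathcal X$ consist of the signals that are constant on each of $k$ fixed blocks of equal size.

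**Proposition 2.**

*(a) For $r\le m$, two distributions on $m\times m$ matrices of rank at most $r$, at $\mathcal W_1$-distance $\sqrt{rm}$, produce the same data under one admissible noise.*

*(b) For $\epsilon\le c\sqrt d$, achieving expected $\mathcal W_1$-error below $\epsilon$ for all $\nu$ on $\mathcal X_k$ requires at least $(c\sqrt d/\epsilon)^k$ samples, even without noise.*

*(c) For every fixed map $T:\mathbb R^d\to\mathbb R^d$ and every power of two $L\ge8$, some $\nu$ on $\mathcal X_k$ and some admissible noise with range $L$ give $\mathcal W_1(T\sharp\pi,\nu)\ge c\min(L\sqrt k,\sqrt d)$.*

*(d) For $K=2^k$ with $1\le k\le d$, there are two distinct distributions, each with at most $K$ atoms separated by $\sqrt{\log_2K}/9$, that produce the same data under one admissible noise.*

Both propositions are proved in Appendix A.5.

By (a), the order $\sqrt D$ is optimal for the nuclear norm. For suitable dimensions, and the Walsh basis in the sparse case, each class in the table contains a set $\mathcal X_k$. When $D\le d^{3/4}$ and $d$ is large, (b) then shows that clean data already require $d^{\Omega(k)}$ samples for error $O(\sqrt D)$. In this regime, unknown noise of fixed range costs only polynomially more samples.

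By (c), no fixed denoiser applied to each sample has an error of the kind in Theorem 1. By (d), the separation in Theorem 4 has the optimal order when $d\kappa$ is at most polynomial in $K$.

## 6 Conclusion

With a rounded critic, regularized distributional optimization learns a distribution on $[-1,1]^d$ to accuracy $O(\sqrt D)$ under any admissible noise. Two questions remain open here. The exponent $L^C$ in the sample size has a very large $C$, which we have not tried to optimize. Also, the guarantees hold for near-minimizers of (1), and we have not shown that MYVT or any other efficient method finds them.

## References

1. D. H. Nguyen, T. Sakurai. Moreau-Yoshida variational transport: a general framework for solving regularized distributional optimization problems. arXiv:2307.16358.
2. Z. Yang, Y. Zhang, Y. Chen, Z. Wang. Variational transport: a convergent particle-based algorithm for distributional optimization. arXiv:2012.11554.
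3. A. Bora, E. Price, A. Dimakis. AmbientGAN: generative models from lossy measurements. ICLR, 2018.
4. J. Tachella, M. Davies. Self-supervised learning from noisy and incomplete data. arXiv:2601.03244.
5. R. Vashistha, A. Sarkar, A. Farahi. Nonparametric deconvolution and denoising using simulation based inference. arXiv:2606.21907.
6. A. Farahi, R. Vashistha. Don't match the noise: distribution matching under unknown measurement error with an audit sample. arXiv:2611.14749.
7. É. Gassiat, S. Le Corff, L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. Ann. Statist., 2022.
8. J. Batson, L. Royer. Noise2Self: blind denoising by self-supervision. ICML, 2019.
9. V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. Found. Comput. Math., 2012.
10. D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. Inf. Inference, 2014.
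11. S. Oymak, B. Hassibi. Sharp MSE bounds for proximal denoising. Found. Comput. Math., 2016.
12. J. Feldman, R. O'Donnell, R. Servedio. Learning mixtures of product distributions over discrete domains. SIAM J. Comput., 2008.
13. S. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, L. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993.
14. O. Regev, A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. FOCS, 2017.
15. S. Lovett, J. Zhang. Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. STOC, 2015.
16. A. De, M. Saks, S. Tang. Noisy population recovery in polynomial time. FOCS, 2016.
17. S. Lovett, J. Zhang. Noisy population recovery from unknown noise. COLT, 2017.
18. A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.
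19. Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.
20. J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: splitting a single data point. J. Amer. Statist. Assoc., 2025.
21. S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets. ICML, 2017.
22. J. Saunderson, V. Chandrasekaran, P. Parrilo, A. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. SIAM J. Matrix Anal. Appl., 2012.
23. E. Candès, C. Fernandez-Granda. Towards a mathematical theory of super-resolution. Comm. Pure Appl. Math., 2014.

## A Appendix

Write $S=\operatorname{supp}\nu$, and let $\|\cdot\|_2$ be the $L^2$-norm of a random variable.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $(g,\nu)$ have complexity $(\lambda,D)$. Let $x'\in\mathcal X$, $y\sim R_\ell(x',\cdot)$ and $\xi=y-x'$. For $x\in S$ and $u\in\mathbb R^d$:*

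*(i) The variable $T(x,\xi)=\mathrm{dist}(\xi,3\ell\lambda\,\partial g(x))$ satisfies $\|T\|_2\le3\ell\sqrt D$ and*
$$\langle\xi,u-x\rangle\le T|u-x|+3\ell\lambda\,(g(u)-g(x)).$$

*(ii) $\lambda(g(u)-g(x))\ge-\sqrt D\,|u-x|$.*

*(iii) The variable $T'(x',\xi)=\sup_{z\in S\setminus\{x'\}}\langle\xi,z-x'\rangle_+/|z-x'|$, taken as $0$ if $S=\{x'\}$, satisfies $\|T'\|_2\le13\ell\sqrt D$.*

*Proof.* Each $\xi_i$ is centered and bounded by $2\ell$. In convex order it is therefore dominated by $2\ell$ times a random sign, and hence by $3\ell\gamma_i$, since $2\sqrt{\pi/2}<3$. The coordinates are independent and the squared distance to a convex set is convex, which gives the bound on $T$. The inequality in (i) is the subgradient inequality for the subgradient attaining $T$.

Jensen's inequality gives $\mathrm{dist}(0,\lambda\partial g(x))\le\sqrt D$, which proves (ii).

For (iii), let $x_0\in S$ be nearest to $x'$. For $z\in S$ we have $|x_0-x'|\le|z-x'|$ and $|z-x_0|\le2|z-x'|$. By (i) at $x_0$ and (ii) at $z$,
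$$\langle\xi,z-x_0\rangle\le\big(T(x_0,\xi)+3\ell\sqrt D\big)|z-x_0|.$$
Thus $T'\le2T(x_0,\xi)+6\ell\sqrt D+|\langle\xi,v\rangle|$, where $v$ is a unit vector parallel to $x_0-x'$. The last term has $L^2$-norm at most $\ell$. ∎

Suppose $X\sim\nu$ and $X'\sim q$ have level-$\ell$ roundings $y$ and $y'$, with the two pairs coupled in any way. On the event $y=y'$ we have $X'-X=(y-X)-(y'-X')$. Taking the inner product with $X'-X$ and using Lemma 1 gives, on that event,

$$|X'-X|^2\le\Theta\,|X'-X|+3\ell\lambda\,(g(X')-g(X)),\tag{6}$$

where $\Theta=T(X,y-X)+T'(X',y'-X')$ satisfies $\|\Theta\|_2\le16\ell\sqrt D$.

*Proof of Theorem 1.* By (3), $F(\nu)=0$, so $F(q_\alpha)+\alpha\mathbb E_{q_\alpha}g\le\alpha\mathbb E_\nu g$. Every limit point $q$ of $q_\alpha$ as $\alpha\to0$ therefore has $F(q)=0$ and $\mathbb E_qg\le\mathbb E_\nu g$. All multi-affine functions then have the same mean under $q$ and $\nu$, so $R_1q=R_1\nu$. By compactness it suffices to bound $\mathcal W_2(q,\nu)$.

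(a) Draw $y\sim R_1\nu$. Then draw $X$ and $X'$ from their conditional distributions given $y$ under $\nu$ and $q$. Taking expectations in (6) gives $\|X'-X\|_2^2\le16\sqrt D\,\|X'-X\|_2$.

(b) Let $H(y)=\max_{z\in Z}(2\langle z,y\rangle-|z|^2)$, attained at $\hat z(y)$. For $y\sim R_1(x,\cdot)$ and $\xi=y-x$,
$$|x|^2-h_H(x)=\mathbb E|\hat z-x|^2-2\,\mathbb E\langle\hat z-x,\xi\rangle.$$
Hoeffding's lemma gives
$$\mathbb E\max_{z\in Z}\big(\tfrac12\langle z-x,\xi\rangle-\tfrac18|z-x|^2\big)\le\log|Z|.$$
Hence $\tfrac12\mathbb E|\hat z-x|^2\le|x|^2-h_H(x)+4\log|Z|$.

Integrated against either $q$ or $\nu$, the term $|x|^2-h_H(x)$ is at most its integral against $\nu$. By convexity, $h_H(x)\ge H(x)=|x|^2-\mathrm{dist}(x,Z)^2$. So under both distributions,
$$\mathbb E|\hat z-x|^2\le2\,\mathbb E_\nu\mathrm{dist}(x,Z)^2+8\log|Z|.$$
The law of $\hat z$ is the same under both, and the triangle inequality finishes the proof. ∎

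### A.2 Proof of Theorem 2

Definition 3 extends in the obvious way to a different level in each coordinate. An *$(s,b)$-combination* at given levels is a function $\sum_ja_jh_{\psi_j}$ with $\psi_j\in\mathcal T_s$ and $\sum_j|a_j|\le b$. In particular, averaging $h_\psi$ over a random $\psi\in\mathcal T_s$ gives an $(s,1)$-combination. For a function $p$ on $\{\pm2\}^d$, put
$$\|p\|_U=\sup_{x\in U}\|p\|_{L^2(R_2(x,\cdot))}.$$

**Lemma 2** (Simulation). *Let $\varphi\in\mathcal T_s$ act at level $8$. There is an $(s+b,b)$-combination $p$ at level $2L$ with $b\le(e^M/\eta)^{L^C}$ and $\|p-h_\varphi\|_U\le\eta$.*

*Proof.* We double the level on one block of coordinates at a time. Write $|v|_J$ for the norm of $v$ restricted to a set $J$ of coordinates.

*Step 1: the blocks.* Assign the coordinates independently and uniformly to $m=10^4$ blocks. For $a_i\in[0,1]$ and any block $J$,
$$\mathbb E\exp\Big(\sum_{i\in J}a_i\Big)\le\exp\Big(\frac2m\sum_ia_i\Big).$$
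Take $a_i=(z_i-z_i')^2/4$, and apply Markov's inequality and a union bound. This gives a partition with
$$|z-z'|_J^2\le\tfrac2m|z-z'|^2+4\log(2mN^2)$$
for all blocks $J$ and all $z,z'\in Z$. With $A=J^c$, it follows that

$$|z-z'|_J^2\le\tfrac4m|z-z'|_A^2+CM.\tag{7}$$

*Step 2: a family of critics.* Suppose $\psi\in\mathcal T_s$ acts at level $\ell\ge8$ on $J$, and at level $\ell$ or $2\ell$ on each coordinate of $A$. Let $\hat z=\hat z(y_A)\in Z$ minimize $|y-z|_A$, with ties broken in a fixed order. Pairwise comparisons are linear in $y$, so the indicators of the events $\{\hat z=z\}$ can be computed with $N^2$ units. For $t\in\mathbb C$ define
$$p_t(w)=\sum_{y_A}R(w_A,y_A)\sum_{y_J}\psi(y_A,y_J)\,R_\ell\big(\hat z_J+t(w_J-\hat z_J),\,y_J\big),$$
where $R$ is rounding at the given levels on $A$. This is a polynomial in $t$, and $p_1=h_\psi$.

Let $t\in[-\frac14,\frac14]$. Given $y'_J\in\{\pm2\ell\}^J$, the point $\hat z_J+t(y_J'-\hat z_J)$ lies in $[-\ell,\ell]^J$. We can round it to level $\ell$ with one randomly biased threshold unit per coordinate, and then apply $\psi$. Averaging over $y'_J\sim R_{2\ell}(w_J,\cdot)$ gives the inner sum, because that sum is multi-affine in $w_J$. Hence $p_t$ is an $(s+N^2+d,1)$-combination in which $J$ has level $2\ell$.

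*Step 3: a bound for complex $t$.* We claim that $\|p_t\|_U\le\Gamma:=e^{CM}$ for $|t|\le2$. Fix $x\in U$ and $y_A$. The inner sum applies to $\psi(y_A,\cdot)$ a tensor product, over $i\in J$, of operators
$$L^2(R_\ell(\hat z_i,\cdot))\to L^2(R_2(x_i,\cdot)).$$
In each space, use the orthonormal basis formed by $1$ and the standardized coordinate. The $i$th operator is then
$$\begin{pmatrix}1&a\\0&a'\end{pmatrix},\qquad a=\frac{t(x_i-\hat z_i)}{\sqrt{\ell^2-\hat z_i^2}},\qquad a'=\frac{t\sqrt{4-x_i^2}}{\sqrt{\ell^2-\hat z_i^2}}.$$
We have $|a'|^2\le16/63<1/2$ and $2|a||u||v|\le2|a|^2|u|^2+|v|^2/2$. Therefore
$$|u+av|^2+|a'v|^2\le(1+2|a|^2)(|u|^2+|v|^2).$$
Also $2|a|^2\le9(x_i-\hat z_i)^2/\ell^2$. Since $|\psi|=1$, Jensen's inequality in $y_A$ gives

$$\|p_t\|_{L^2(R_2(x,\cdot))}^2\le\mathbb E\exp\big(9|x-\hat z|_J^2/\ell^2\big),\qquad y_A\sim R(x_A,\cdot).\tag{8}$$

Choose $z_0\in Z$ with $|x-z_0|\le r$. For $z\in Z$ put $\Delta_z=|z-z_0|_A$. The event $\hat z=z$ implies
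$$\langle y-x,z-z_0\rangle_A\ge\Delta_z^2/2-r\Delta_z\ge\Delta_z^2/4-r^2.$$
Each $y_i$ lies in an interval of length $4\ell$. Hoeffding's lemma and a Chernoff bound with parameter $1/(16\ell^2)$ give
$$\mathbb P(\hat z=z)\le\exp\big(r^2-\Delta_z^2/(128\ell^2)\big).$$
By (7), $|x-z|_J^2\le\frac8m\Delta_z^2+CM$. Since $72/m<1/128$, each $z$ contributes at most $e^{CM}$ to (8). Summing over $Z$ proves the claim.

*Step 4: extrapolation.* Take the nodes $t_j=\frac j{2k}-\frac14$ for $1\le j\le k$, and let $a_j$ be the Lagrange weights for evaluation at $1$. Then
$$\sum_j|a_j|\le\sum_j\frac{(5/4)^{k-1}(2k)^{k-1}}{(j-1)!\,(k-j)!}=\frac{(5k)^{k-1}}{(k-1)!}\le(5e)^k.$$
With $\omega(t)=\prod_j(t-t_j)$, Hermite's remainder formula reads
$$p_1-\sum_ja_jp_{t_j}=\frac1{2\pi i}\oint_{|t|=2}\frac{\omega(1)\,p_t}{\omega(t)(t-1)}\,dt.$$
By Step 3, the right side has $\|\cdot\|_U$-norm at most $2\Gamma(5/7)^k$. For $0<\epsilon\le1$, choose $k=\lceil3\log(2\Gamma/\epsilon)\rceil$. Then $h_\psi$ is within $\epsilon$ of an $(s+N^2+d,\,(2\Gamma/\epsilon)^{12})$-combination in which $J$ has level $2\ell$.

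*Step 5: iteration.* Cycling through the blocks takes level $8$ to level $2L$ in $I=m\log_2(L/4)$ steps. When the current coefficient bound is $b\ge1$, apply Step 4 to every term with $\epsilon=\eta/(Ib)$. Each step adds error at most $\eta/I$. With $Q=2I\Gamma/\eta$, it replaces $Qb$ by $(Qb)^{13}$. The final coefficient bound is therefore at most $Q^{13^I}\le(e^M/\eta)^{L^C}$, and the final size is at most $s+I(N^2+d)$. ∎

**Lemma 3** (Squaring). *Let $p$ be an $(s,b)$-combination at level $2L$, with $b\ge1$. On $\{\pm2\}^d$, both $p$ and $p^2$ agree with $(2s+2d+3,\,b^2)$-combinations at level $L$.*

*Proof.* Given $y\in\{\pm L\}^d$, draw independently for each $i$ a pair of signs $(\sigma_i,\sigma_i')$ with probabilities
$$\frac14\Big(1+\frac{(\sigma_i+\sigma_i')y_i}{2L}+\frac{\sigma_i\sigma_i'}{L^2}\Big).$$
These are nonnegative and sum to one. If $y_i$ has mean $w_i\in\{\pm2\}$, they average to
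$$\frac14\Big(1+\frac{\sigma_iw_i}{2L}\Big)\Big(1+\frac{\sigma_i'w_i}{2L}\Big).$$
So when $y\sim R_L(w,\cdot)$, the vectors $\sigma$ and $\sigma'$ are the signs of two independent roundings of $w$ at level $2L$. Hence $h_\psi(w)h_{\psi'}(w)=\mathbb E\,\psi(\sigma)\psi'(\sigma')$.

Generating the signs takes $2d$ random units, and multiplying two outputs takes three. Expanding $p^2$ proves the claim for $p^2$, and taking $\psi'\equiv1$ proves it for $p$. ∎

*Proof of Theorem 2.* We may assume $\delta=q(U^c)<1$. Split $q=q_{\rm in}+q_{\rm out}$ along $U$, and put $\bar q=q_{\rm in}/(1-\delta)$.

*A small network nearly attains the distance.* Let $P$ be the average of $R_8(z,\cdot)$ over $Z$. For $x\in U$ with nearest point $z\in Z$,
$$\sum_y\frac{R_8(x,y)^2}{P(y)}\le N\prod_i\Big(1+\frac{(x_i-z_i)^2}{64-z_i^2}\Big)\le e^M.$$
Let $\rho$ be any distribution on $U$, and let $\rho_k$ be the empirical measure of $k$ draws from it. Cauchy–Schwarz gives $\mathbb E\|R_8\rho_k-R_8\rho\|_1\le\sqrt{e^M/k}$. So $R_8\bar q$ and $R_8\nu$ are each within $\eta$ of a mixture of $\lceil e^M/\eta^2\rceil$ product distributions.

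For each component, $\log R_8(x,y)$ is affine in $y\in\{\pm8\}^d$ and has oscillation below $d$. Round it down to a multiple of $\eta$. This changes the component by relative error at most $\eta$ and makes it an affine function of at most $d/\eta+1$ threshold units. We obtain functions $f,f'$ within $2\eta$ of $R_8\bar q,R_8\nu$ in $\|\cdot\|_1$. The network $\varphi=\mathrm{sign}(f-f')$ has size at most $(e^M/\eta)^C$ and satisfies
$$\|R_8\bar q-R_8\nu\|_1\le\int h_\varphi\,d(\bar q-\nu)+8\eta.$$
Consequently,

$$\|R_8q-R_8\nu\|_1\le\int h_\varphi\,d(R_2q_{\rm in}-R_2\nu)+3\delta+8\eta.\tag{9}$$

*Transfer from level $L$.* Let $p$ be given by Lemma 2 for this $\varphi$. If $C_0$ is large enough, Lemma 3 and the hypothesis give
$$\Big|\int p^j\,d(R_2q-R_2\nu)\Big|\le\eta,\qquad j=1,2.$$
Since $\nu(U)=1$, we have $\int p^2\,dR_2\nu\le(1+\eta)^2$, and hence $\int p^2\,dR_2q\le3$. Cauchy–Schwarz now controls the outliers:
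$$\Big|\int p\,dR_2q_{\rm out}\Big|\le\sqrt{3\delta}.$$
Replacing $h_\varphi$ by $p$ in (9) costs at most $2\eta$. The integral in (9) is therefore at most $3\eta+\sqrt{3\delta}$. The total is at most $5\sqrt\delta+11\eta$. ∎

### A.3 Proof of Theorem 3

*Step 1: sampling error.* We have $|h_\varphi(Y)|\le\prod_i\max(1,|Y_i|/L)$, and this bound has second moment at most $2$. By (3), symmetrization and the maximal inequality for Rademacher sums,
$$\mathbb E\,F_n(\nu)\le4\sqrt{\log(2|\Phi|)/n}\le\beta/B.$$
So $F_n(\nu)\le1/B$ with probability at least $1-\beta$. On this event, comparing $q$ with $\nu$ gives
$$F_n(q)+\frac\lambda B(\mathbb E_qg-\mathbb E_\nu g)\le\frac2B.$$
Lemma 1(ii) gives $\lambda(\mathbb E_\nu g-\mathbb E_qg)\le2\sqrt{dD}$. Therefore

$$\lambda(\mathbb E_qg-\mathbb E_\nu g)\le2,\qquad \epsilon:=\max_{\varphi\in\Phi}|\mathbb E_qh_\varphi-\mathbb E_\nu h_\varphi|\le\frac{5\sqrt{dD}}B\le B^{-1/2}.\tag{10}$$

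*Step 2: a coarse bound.* Let $Z\subset S$ consist of the $N$ centers. For $y\in\{\pm L\}^d$, let $\hat z(y)\in Z$ be nearest to $y$, with ties broken in a fixed order. With $e$ as in (4), put
$$e_Z(y)=\tfrac12|y-\hat z|^2,\qquad H=e-e_Z.$$

Let $x\in\mathcal X$, $y\sim R_L(x,\cdot)$ and $\xi=y-x$. Taking $u=x$ in (4) and using Lemma 1(iii),
$$H(y)\le3L\lambda g(x)+\langle\xi,\hat z-x\rangle-\tfrac12|\hat z-x|^2\le3L\lambda g(x)+T'^2-\tfrac14|\hat z-x|^2.$$
Hence

$$\tfrac14\mathbb E|\hat z-x|^2\le3L\lambda g(x)-h_H(x)+169L^2D.\tag{11}$$

If $x\in S$, Lemma 1(i) gives $e(y)\ge\frac12|\xi|^2+3L\lambda g(x)-\frac12T^2$. Using the center nearest to $x$ gives $\mathbb E\,e_Z(y)\le\frac12\mathbb E|\xi|^2+\frac12D$. Thus

$$3L\lambda g(x)-h_H(x)\le5L^2D\qquad(x\in S).\tag{12}$$

The function $e_Z$ has oscillation at most $2Ld$, and its superlevel sets are intersections of $N$ halfspaces. Since $\Phi$ contains $\varphi_g$ and $\mathcal T_{N+1}$, we get
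$$|\mathbb E_qh_H-\mathbb E_\nu h_H|\le3Ld\,\epsilon\le1.$$
Integrate (11), and use (10) and (12). Whether $x$ is drawn from $q$ or from $\nu$,

$$\|\hat z-x\|_2\le2\,(6L+1+174L^2D)^{1/2}\le27L\sqrt D.\tag{13}$$

*Step 3: passing to level $8$.* Take $r=27L^3\sqrt D$ and define $U$ as in Theorem 2. Then $\nu(U)=1$, and (13) gives $q(U^c)\le L^{-4}$. Apply Theorem 2 with $\eta=L^{-2}$. Its parameter $B_0$ is at most $B^{1/2}$ when $C$ is large, so its hypothesis follows from (10). We obtain
$$\|R_8q-R_8\nu\|_1\le16L^{-2}.$$

*Step 4: the coupling.* Draw $X\sim\nu$ and round it to $y$ at level $8$. Round $y$ to level $L$ and decode the result to $\hat z$. The pair $(X,\hat z)$ has the law used in (13). Define $(X',y',\hat z')$ from $q$ in the same way.

By Step 3, the laws of $(y,\hat z)$ and $(y',\hat z')$ have a common part of mass at least $1-8L^{-2}$. Couple them identically on that part, and call this event $E$.

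Every $\pm1$-valued function of the decoder belongs to $\mathcal T_B$, so the laws of $\hat z$ and $\hat z'$ differ by at most $\epsilon$ in $\|\cdot\|_1$. Removing the common part does not change this difference. We can therefore couple the remainders so that $\mathbb P(\hat z\ne\hat z')\le\epsilon$. Finally, draw $X$ and $X'$ from their conditional distributions given $y$ and $y'$.

By (13) and Cauchy–Schwarz,
$$\mathbb E\big[|X'-X|;E^c\big]\le2\cdot27L\sqrt D\cdot\frac3L+2\sqrt d\,\epsilon\le163\sqrt D.$$
Together with (10) and Lemma 1(ii), this gives
$$\lambda\,\mathbb E\big[g(X')-g(X);E\big]\le2+163D\le165D.$$
Put $t^2=\mathbb E[|X'-X|^2;E]$. Inequality (6) with $\ell=8$ yields $t^2\le128\sqrt D\,t+3960D$, so $t\le154\sqrt D$. Hence $\mathbb E|X'-X|\le317\sqrt D$. ∎

### A.4 Proof of Theorem 4

Let $Z=\{z_1,\dots,z_K\}$ be the atoms, and let $\Delta=C\sqrt{\log(Kd\kappa)}$. Normalize $g(0)=0$. Put
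$$A=20\kappa d^2,\qquad V=(2d+3)A\le70\kappa d^3,\qquad\tau=Ke^{-\Delta^2/8192}.$$
For large $C$ we have $\Delta>8$ and $\tau\le1/(160dV)$. We construct a multi-affine minorant of $g$ that touches it exactly on $Z$.

*Step 1: cells.* Define
$$Q_j=\big\{y\in\{\pm8\}^d:\ \langle y-z_j,z_k-z_j\rangle\le\tfrac14|z_k-z_j|^2\ \text{ for all }k\big\},$$
and let $Q_0$ be the complement of their union.

If $y\in Q_j$ and $y'\in Q_k$ with distinct $j,k\ge1$, then $\langle y'-y,z_k-z_j\rangle\ge\Delta^2/2>32$. So $y$ and $y'$ differ in at least two coordinates. If $x\in\mathcal X$ and $|x-z_j|\le1$, Hoeffding's inequality gives $R_8(x,Q_j^c)\le\tau$.

*Step 2: interpolation.* For affine functions $a_1,\dots,a_K$, set $H=a_j$ on $Q_j$ and $H=-V$ on $Q_0$. Let $b\in\mathbb R^{K(d+1)}$ list the values $a_j(z_j)$ and the gradients $\nabla a_j$. Then $|a_j|\le10d\|b\|_\infty$ on $[-8,8]^d$.

On $\mathcal X$, the first and second partial derivatives of $R_8(\cdot,y)$ are bounded in absolute value by $R_8(\cdot,y)$. So at points of $\mathcal X$ within distance $1$ of $z_j$,

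$$h_H-a_j\ \text{ and its partial derivatives of order at most two are bounded by }(20d\|b\|_\infty+V)\tau.\tag{14}$$

The values and gradients of $h_H$ on $Z$ therefore form a vector $b+\mathcal Eb+b_0$, where $\mathcal E$ is linear, $\|\mathcal E\|_{\infty\to\infty}\le20d\tau\le\frac12$ and $\|b_0\|_\infty\le V\tau$.

Let $b^*$ list the values $g(z_j)$ and chosen subgradients of $g$ at the $z_j$, so that $\|b^*\|_\infty\le\kappa d$. Solve $b+\mathcal Eb+b_0=b^*$. Then $\|b-b^*\|_\infty\le4V\tau\le1/(40d)$. In particular $|a_j|\le A$ and $|H|\le V$.

*Step 3: the global inequality.* Fix $x\in\mathcal X$, and let $y,y'$ be independent draws from $R_8(x,\cdot)$. Let $J,J'$ be their cell indices, and put $p_0=\mathbb P(J=0)$.

Change $y$ into $y'$ one coordinate at a time. All $d+1$ points of this path have law $R_8(x,\cdot)$. If $J\ne J'$, Step 1 shows that one of them lies in $Q_0$. Hence $\mathbb P(J\ne J')\le(d+1)p_0$. With the convention $a_0=0$,
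$$h_H(x)\le\mathbb E\,a_{J'}(y)+2A(d+1)p_0-Vp_0=\mathbb E\,a_{J'}(x)-Ap_0\le\max_{j\ge1}a_j(x).$$

Strong convexity gives $a_j(x)\le g(x)-\frac12|x-z_j|^2+\frac14$. When $\mathrm{dist}(x,Z)\ge1$, this proves

$$g(x)-h_H(x)\ge\tfrac14\,\mathrm{dist}(x,Z)^2.\tag{15}$$

Within distance $1$ of $z_j$, (14) bounds the Hessian of $h_H$ by $\frac12$ in operator norm. Taylor's formula and strong convexity then give (15) there too.

*Step 4: stability.* For $q\in\mathcal P(\mathcal X)$, put
$$t=\|R_8q-R_8\nu\|_1,\qquad s=\mathbb E_q\mathrm{dist}(x,Z)^2.$$
Since $g=h_H$ on $Z$, (15) gives $s\le4(\mathbb E_qg-\mathbb E_\nu g+Vt)$.

Let $\bar q$ be the image of $q$ under nearest-point projection onto $Z$, and let $\sigma_j$ be the sign of $(\bar q-\nu)(\{z_j\})$. Repeat Step 2 with value $0$ on $Q_0$, target values $\sigma_j$ and target gradients zero. This gives $H'$ with $|H'|\le20d$ and $|h_{H'}(x)-\sigma_j|\le10d^2|x-z_j|^2$ on $\mathcal X$. Hence
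$$\|\bar q-\nu\|_1\le20d\,t+10d^2s.$$
Since $\mathcal W_2^2(q,\nu)\le2s+4d\,\|\bar q-\nu\|_1$, we conclude that

$$\mathcal W_2^2(q,\nu)\le164d^3\big(\mathbb E_qg-\mathbb E_\nu g+140\kappa d^3\,\|R_8q-R_8\nu\|_1\big).\tag{16}$$

Part (a) follows from (3) and (16).

For (b), Step 1 of Appendix A.3 gives $F_n(\nu)\le1/B$ with probability at least $1-\beta$. Comparing $q$ with $\nu$ then gives $\mathbb E_qg-\mathbb E_\nu g\le2B^{-1/2}$ and
$$\max_{\varphi\in\mathcal T_B}|\mathbb E_qh_\varphi-\mathbb E_\nu h_\varphi|\le3/B+2\kappa\sqrt d\,B^{-1/2}\le B^{-1/4}.$$
Apply Theorem 2 to the at most $2N$ atoms of $q$ and $\nu$, with $r=1$, $\delta=0$ and accuracy $c\eta/(\kappa d^6)$. Then (16) gives the result. ∎

### A.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The covering bounds follow by listing the breakpoints or supports and gridding the coefficients, or by gridding the factors of a singular value decomposition.

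*The $l_1$-norm.* The expected squared distance is at most
$$k(1+\lambda^2)+d\,\mathbb E(|\gamma_1|-\lambda)_+^2\le k(1+2\log d)+2.$$

*The nuclear norm.* The tangent space contributes at most $2rm+\lambda^2r=6rm$. Its orthogonal complement contributes at most $m\,\mathbb E(\|\gamma\|_{\rm op}-2\sqrt m)_+^2\le2m$, by Gaussian concentration.

*Total variation.* The set $\lambda\partial g(x)$ consists of the vectors $(P_{i-1}-P_i)_i$ with $P_0=P_d=0$, $|P_i|\le\lambda$, and $P_i=\lambda\,\mathrm{sign}(x_{i+1}-x_i)$ at the jumps.

Put $m=\lfloor d/(2k)\rfloor$. Cut every constant piece into at least two intervals with lengths in $[m,2m]$, and prescribe $P=0$ at the new cuts. There are at most $4k$ intervals. On each, the linear interpolant $\bar P$ of the prescribed values has one sign, say nonnegative.

Let $W$ be the partial sums of $-\gamma$ on the interval, and let $\widehat W$ be their least concave majorant. If the oscillation of $W$ is at most $\lambda$, then $P=\bar P+W-\widehat W$ is feasible. Its residual consists of the increments of $\bar P-\widehat W$.

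The increments of $\bar P$ have squared norm at most $\lambda^2/m\le C\log d$. Those of $\widehat W$ form the projection of a Gaussian vector onto a monotone cone. Their expected squared norm is the harmonic number of the interval's length [10], which is at most $1+\log d$.

The oscillation exceeds $\lambda$ with probability at most $d^{-2}$. In that case take $P=\bar P$, which adds at most $C\log d$ to the expectation by Cauchy–Schwarz. Summing over the intervals gives $D\le Ck\log d$. ∎

*Proof of Proposition 2.* (a) Take the point mass at $0$, and the uniform distribution on matrices with entries $\pm1$ in the first $r$ rows and $0$ elsewhere. The noise $R_1$ sends both to the uniform distribution.

(b) The set $\mathcal X_k$ is isometric to a $k$-dimensional cube of side $2\sqrt{d/k}$. By volume, it contains at least $(\sqrt d/(3s))^k$ points at pairwise distance at least $s$. Take $s=8\epsilon$ and group these points into $P$ pairs, discarding at most one. Choose one point of each pair at random, and let $\nu$ be uniform on the chosen points.

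With $n\le P/2$ samples, at least half of the pairs are unseen. Project any estimate onto the nearest of the $2P$ points. Each unseen pair contributes expected $l_1$-error at least $1/P$. So in expectation at least a quarter of the mass must travel a distance of at least $s/2$, and the expected error is at least $\epsilon$.

(c) Use the noise $R_L$ and point masses at signals with block values $\pm a$, where $a=c\min(1,L\sqrt{k/d})$. Changing one sign changes the law of $Y$ by at most $5c^2$ in KL divergence. For small $c$, Assouad's lemma gives a signal for which the block averages of $T(Y)$ have at least $k/4$ wrong signs in expectation. Each wrong sign costs squared error at least $a^2d/k$, and there are at most $k$ of them. Hence $\mathbb E|T(Y)-x|\ge a\sqrt d/4$.

(d) By the volume bound in (b), $[-1,1]^k$ contains $2^k+1$ points separated by $\sqrt k/9$. Their roundings $R_1(z,\cdot)$ are linearly dependent in $\mathbb R^{2^k}$, and the coefficients of any dependence sum to zero. Its normalized positive and negative parts are distinct distributions with the same rounding. Pad the points with zeros to reach dimension $d$. ∎
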